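# Finite-State Contexts Cannot Always Reduce Treewidth: A Tight Lower Bound for Plan Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Context constraints let a temporal probabilistic knowledge base build a smaller Bayesian network for each plan. We show where this saving ends. For every $w\ge5$ we give a domain with $w$ Boolean fluents whose networks have treewidth at most $w$. Every Boolean knowledge base that approximates its plan projections within a fixed additive error below $1/2$ builds a network of treewidth at least $w$ for some plan. The competing knowledge base may have any finite size and any real probabilities. We assume finite object domains, one time argument per timed predicate, no evidence, and combining rules that retain their antecedents and ignore time stamps. With noisy persistence the same bound holds for exact answers. The proofs use the arithmetic of eigenvalues and need no complexity assumption. If context predicates may have a second time argument, treewidth one suffices.

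## 1 Introduction

An agent evaluating a plan knows which actions it will attempt, so it need not represent them as random variables. Ngo, Haddawy and Helwig [12] build a temporal probability logic on this observation. A logic program, the context base, draws deterministic conclusions from the plan. These conclusions select probabilistic sentences, and a query procedure assembles the selected sentences into a Bayesian network.

Contexts can remove much more than action nodes. A context base can track deterministic fluents, look ahead in the plan, and switch between different encodings of the uncertain state. It is therefore natural to ask whether a sufficiently clever knowledge engineer can always trade a larger context base for a simpler network. We measure simplicity by treewidth, which governs the cost of junction tree inference.

A lower bound cannot come from any single plan, because a one-node network can store that plan's answer. Nor can it come from the dimension of the state space, because $w$ independent fluents have $2^w$ joint states and yet give very simple networks.

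We prove a bound that holds against all rewritings at once and is exact. Its source is an algebraic property of narrow networks. When a piece of a plan is repeated, such a network separates into independent strands, each with a bottleneck. Up to taking powers, the rates at which its probabilities change are then products of roots of polynomials of low degree. We exhibit a domain whose rates are not of this form, and we show that even rough answers reveal them.

Section 2 describes the domain. Section 3 specifies the knowledge bases that may compete with it. Section 4 proves the algebraic property, and Section 5 derives the lower bounds. Section 6 applies them to knowledge bases and shows that two of the hypotheses are necessary. Section 7 compares the results with earlier work.

## 2 The Switchboard Domain

A switchboard has $w$ switches, all off at time 0. One action is performed at each time step.

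- WAIT does nothing.
- FLIP$(X)$ inverts switch $X$.
- TOGGLE$(X,Y,Z)$ inverts $X$ if $Y$ and $Z$ are on.
- CLEAR$(X,Y,Z)$ turns $X$ off if $Y$ and $Z$ are on.
- FADE$(X,Y,Z)$ acts as CLEAR with probability $1/2$ and otherwise does nothing.

Here $X,Y,Z$ are distinct. After each action, every switch is inverted independently with probability $\delta$. Thus $\delta=0$ gives perfect persistence, and $\delta=.05$ gives persistence with probability $.95$.

A *plan* is a finite word of actions. We write $f_{w,\delta}(u)$ for the probability that switch 1 is on at the end of plan $u$. Figure 1 gives a knowledge base for the domain. It has no action nodes, and no variable has more than three parents.

```
PB:  P(sw(X,0,0)) = 1,  P(sw(X,0,1)) = 0
     P(sw(X,t,v) | sw(X,t-1,x)) = n(v,x)      <- not HIT(X,t-1)
     P(sw(X,t,v) | sw(X,t-1,x)) = n(v,1-x)    <- FLIP(X,t-1)
     P(sw(X,t,v) | sw(X,t-1,x), sw(Y,t-1,y), sw(Z,t-1,z))
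            = n(v, x xor yz)                  <- TOGGLE(X,Y,Z,t-1)
            = n(v, x(1-yz))                   <- CLEAR(X,Y,Z,t-1)
            = (n(v,x) + n(v, x(1-yz)))/2      <- FADE(X,Y,Z,t-1)

CB:  HIT(X,t) <- FLIP(X,t)         HIT(X,t) <- TOGGLE(X,Y,Z,t)
     HIT(X,t) <- CLEAR(X,Y,Z,t)    HIT(X,t) <- FADE(X,Y,Z,t)
```

Figure 1: The switchboard knowledge base. Each schema stands for one sentence per choice of $v,x,y,z\in\{0,1\}$. The number $n(v,x)$ is $1-\delta$ if $v=x$ and $\delta$ otherwise.

## 3 The Representation Language

We use the language of [12]. A knowledge base (KB) has finitely many sentences
$$(P(A_0\mid A_1,\dots,A_n)=\alpha)\leftarrow L_1,\dots,L_m,$$
an acyclic normal logic program defining the context literals $L_i$, and combining rules for sentences with a common consequent. A timed predicate has exactly one time argument. Time terms are constants or variables with integer offsets.

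A plan of length $T$ is supplied as context information. Time is confined to $[0,T]$, there is no evidence, and the query is a fixed atom at time $T$. The *supporting network* consists of the query variable and its ancestors. The KB's *answer* is the probability of the query in that network.

**Definition 1** *A KB is ordinary if*

1. *its object domains are finite, and its random variables have finitely many values, at least two each;*
2. *it yields a Bayesian network for every plan;*
3. *its combining rules, like noisy-OR, retain all antecedents and are unaffected by a renaming of time points.*

We do not restrict the number of predicates. Probabilities may be arbitrary reals. Sentences may use untimed predicates, several time variables, and antecedents in the future.

**Definition 2** *A network is a finite set of variables, each with finitely many values and at least two, together with finitely many real-valued factors. Its value is the sum, over all assignments, of the product of the factors. Its graph joins variables that occur in a common factor. Its table size is the least $m$ for which this graph has a tree decomposition whose bags each have at most $m$ joint values.*

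A supporting network is a network whose factors are its link matrices and the indicator of the query. Its graph is the moral graph, and its value is the answer. For Boolean variables, treewidth $k$ means table size $2^{k+1}$.

**Example 1** *The networks of Figure 1 have treewidth at most $w$. Start with a bag containing the variables at time $t$. Add the time $t+1$ copy of the switch acted upon, and then drop its old copy. Advance the other switches in the same way, one at a time. No bag has more than $w+1$ variables.*

We next isolate the property of ordinary KBs that the proofs use. A *fragment* is a network with a left and a right *interface*. Each interface is a list of distinct variables, and the two lists may overlap. Fragments are concatenated by identifying the right interface of one with the left interface of the next.

**Definition 3** *A constructor is a finite automaton over the actions in which every plan labels exactly one accepting path and every state lies on an accepting path. Each state specifies an interface type, that is, a list of value sets. This list is empty for final states. Each transition carries a fragment whose interfaces have the types of its source and target. Each initial state carries a fragment with empty left interface and a right interface of that state's type. The network of a plan is the concatenation of the fragments along its accepting path.*

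The automaton may be nondeterministic, so a fragment can depend on the future of the plan. Factors may be negative.

**Proposition 1** *If the supporting networks of an ordinary KB have bounded table size, some constructor produces exactly those networks.*

*Proof.* Regard a plan as a labelling of the positions $0,\dots,T$. We use Büchi's theorem that properties of words definable in monadic second-order logic (MSO) are regular [7].

With its object arguments fixed, a context predicate is a set of positions or a truth value. The completion of an acyclic program has a unique Herbrand model [1], so these sets are MSO-definable. Relevance of an atom and membership in the supporting network are monadic least fixed points, so they too are definable.

Each random variable has a time and one of finitely many names. Give untimed variables time 0, and order variables by time and then by name. Bounded table size bounds the number of parents. By condition 3, only finitely many link matrices then occur. Both the link matrix of a variable and the relation "$y$ is the $i$th parent of $x$" are definable.

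Place each link matrix at the time of its variable, and the query indicator at time $T$. Call a variable *live* at $t$ if it occurs both in a factor placed at or before $t$ and in one placed after $t$. A live variable is a parent of some variable on the opposite side of this cut.

We claim that boundedly many variables are live at any time. Fix $i$ and the names of parent and child, and take a deterministic automaton that recognizes the $i$th parent relation on plans with two marked positions. Suppose that $y\ne y'$, at times at most $t$, are the $i$th parents of $x$ and $x'$, at later times. If marking $y$ and marking $y'$ led to the same state after position $t$, then $y'$ would also be the $i$th parent of $x$. So the number of such parents is at most the number of states. Reading backwards bounds the number of later parents of earlier children.

Form the fragment at $t$ from the factors placed there, with the variables live at $t-1$ and at $t$ as its interfaces. There are finitely many such fragments up to isomorphism, and the one at $t$ is definable. Plans annotated with their fragments therefore form a regular language. Take a deterministic automaton for it that remembers the last fragment, remove useless states, and treat the annotations as outputs. The states reached on the fragment at time 0 become the initial states. ∎

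## 4 The Spectrum of a Constructor

### 4.1 Transfer Matrices

The *transfer matrix* $[H]$ of a fragment $H$ has a row for each assignment to the left interface and a column for each assignment to the right. An entry is the sum of the product of the factors over all assignments that agree with its row and column. Concatenation multiplies transfer matrices.

For an action $a$, let $\mu(a)$ be the block matrix whose $(q,q')$ block is the sum of the transfer matrices of the $a$-transitions from $q$ to $q'$. Extend $\mu$ multiplicatively to plans. The value of the network of $u$ is then
$$g(u)=\alpha\,\mu(u)\,\beta$$
for fixed vectors $\alpha,\beta$. Let $D$ be the dimension of $\mu$. Let $F\subset\mathbb R$ be the field generated by the finitely many entries of the factors.

**Definition 4** *Fix a prime $\ell\ge3$. A complex number is tame if it lies in a finite Galois extension of $F$ whose degree is prime to $\ell$.*

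The tame numbers form a field, because the Galois group of a compositum embeds in the product of the Galois groups. This field contains the roots of every nonzero polynomial over $F$ of degree less than $\ell$.

### 4.2 Narrow Networks Have Tame Spectra

**Theorem 1** *Suppose every network of a constructor has table size less than $2\ell$. Then there is an integer $n\ge1$ such that $\theta^n$ is tame for every plan $u$ and every eigenvalue $\theta$ of $\mu(u)$.*

*Proof.* Let $n_1$ be the number of states and $n_2$ the greatest length of an interface. We show that $n=n_1!\,(n_2!)^2$ works. We may assume $\theta\neq0$.

*Step 1: reduction to one loop.* Form a directed multigraph on the states, with an edge for each path labelled $u$. Suppose a state had two different first-return walks. Traversing them in the two possible orders would give two paths with the same label, and hence two accepting paths for one plan. So each strongly connected component is a simple cycle or a single state without a loop.

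The matrix $\mu(u)$ is block triangular with respect to these components. Hence $\theta^{n_1!}$ is an eigenvalue of $[H]$, where $H$ is the fragment along a closed path. Every power $H^m$ occurs inside a network of the constructor, so it has table size less than $2\ell$.

*Step 2: removal of permanent variables.* Map interface position $i$ to position $i'$ when the $i$th left variable of $H$ is its $i'$th right variable. This is a partial injection. After we replace $H$ by $H^{n_2!}$, it is the identity on its domain.

The matrix $[H]$ is now block diagonal, with one block for each assignment to the shared variables. Choose a block containing our eigenvalue, substitute those values, and delete the shared variables. The interfaces are now disjoint, and no table size has increased.

*Step 3: separation into strands.* Concatenate copies of $H$ indexed by $\mathbb Z$, and call the successive interfaces $I_t$. The shift acts freely on the resulting graph, with finitely many orbits of vertices.

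An infinite connected component contains two vertices of one orbit. It is therefore fixed by a nonzero shift, and so it meets every $I_t$. There are thus at most $n_2$ infinite components. After we replace $H$ by $H^{n_2!}$ again, each is fixed by the shift. Call them $C_1,\dots,C_r$, and let $C_0$ be the union of the finite components.

Each factor belongs to a single $C_i$, if we assign constant factors to $C_0$. Therefore
$$[H]=T_0\otimes T_1\otimes\cdots\otimes T_r,$$
where $T_i$ is the transfer matrix of the part of $H$ in $C_i$. Each $T_i$ is a square matrix over $F$.

*Step 4: every strand has a bottleneck.* The finite components have bounded size. For large $m$ none meets both $I_0$ and $I_m$, so $T_0^m$ has rank at most one.

Let $i\ge1$. Choose a finite connected subgraph of $C_i$ that contains $C_i\cap I_0$. For large $m$, the part of $C_i$ between $I_0$ and $I_m$ contains $2\ell$ disjoint translates of this subgraph. Every path in that part from $I_0$ to $I_m$ meets all of them.

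Take a tree decomposition of that part whose bags have fewer than $2\ell$ joint values. By contracting edges, assume that no bag contains a neighbouring bag. The bags meeting a given translate form a subtree. If these subtrees met pairwise, the Helly property would give a bag with at least $2\ell$ variables, which is impossible. So some tree edge separates two of them.

Let $S$ be the intersection of the two bags on this edge. It meets every path between those two translates, and hence every path from $I_0$ to $I_m$. It is a proper subset of a bag, so it has fewer than $\ell$ joint values. Once the values on $S$ are fixed, the sum defining $T_i^m$ is a function of the row times a function of the column. Thus $T_i^m$ has rank less than $\ell$.

Each $T_i$ consequently has fewer than $\ell$ nonzero eigenvalues, counted with multiplicity. They are roots of a polynomial over $F$ of degree less than $\ell$, so they are tame. The eigenvalues of $[H]$ are products of eigenvalues of the $T_i$. ∎

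### 4.3 Numbers with No Tame Power

For $j\ge1$, let $E_j$ be the $\ell\times\ell$ matrix with 1 in the positions $(i,i+1)$, with $j$ in the positions $(\ell,1)$ and $(\ell,2)$, and with 0 elsewhere. Its characteristic polynomial is $x^\ell-jx-j$. Its graph is strongly connected and has cycles of lengths $\ell$ and $\ell-1$. By the Perron–Frobenius theorem, it has a positive eigenvalue $\rho_j$ that strictly exceeds all the others in modulus.

The polynomial is negative at 1, so $\rho_j>1$. Since $\rho_j^{\ell-1}=j(1+1/\rho_j)$, we have
$$\log\rho_j=\frac{\log j}{\ell-1}+O(1).\tag{1}$$

**Lemma 1** *For all but finitely many primes $p$, the $p$-adic valuation extends to a valuation $\nu:F^\times\to\mathbb Z$ with $\nu(p)=1$. Fix such an extension, and embed the algebraic closure of $F$ in that of the completion $F_\nu$. Then:*

1. *A tame number has degree prime to $\ell$ over $F_\nu$.*
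2. *If $j\equiv p\pmod{p^2}$ and $n\ge1$, then $\rho_j^n$ has degree $\ell$ over $F_\nu$. In particular, it is not tame.*

*Proof.* Write $F=\mathbb Q(t_1,\dots,t_r)(\gamma)$, where the $t_i$ are algebraically independent and the monic minimal polynomial of $\gamma$ has coefficients in $\mathbb Z[t_1,\dots,t_r]$. If $p$ does not divide its discriminant, the Gauss extension of the $p$-adic valuation to $\mathbb Q(t_1,\dots,t_r)$ is unramified in $F$. This gives $\nu$.

Part 1 holds because $[LF_\nu:F_\nu]$ divides $[L:F]$ when $L/F$ is finite and Galois.

For part 2, Eisenstein's criterion shows that $x^\ell-jx-j$ is irreducible over $F_\nu$. As $\ell$ is prime, $\rho_j^n$ has degree 1 or $\ell$. Degree 1 would give all the roots the same $n$th power, contradicting the strict dominance of $\rho_j$. ∎

## 5 The Lower Bounds

Let $w\ge5$, and fix a prime $\ell$ with
$$2^{w-1}<\ell\le3\cdot2^{w-2}-3.$$
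For $w=5$ take 17. For larger $w$ use Nagura's theorem that there is a prime between $x$ and $6x/5$ whenever $x\ge25$ [11]. Note that $2^w<2\ell$.

### 5.1 Plans That Run a Race

In this subsection $\delta=0$. Give the names
$$k_1,\dots,k_\ell,\ \mathit{store},\ \mathit{rival},\ \mathit{idle},\ \mathit{win},\ \mathit{lose}$$
to $\ell+5$ distinct settings of the switchboard. Choose them so that *idle* is the initial setting, switch 1 is on in *win*, and switch 1 is off in *lose*.

**Lemma 2** *For distinct named settings $\sigma,\tau$ there are plans $\mathrm{move}(\sigma,\tau)$ and $\mathrm{half}(\sigma,\tau)$. The first sends $\sigma$ to $\tau$. The second does so with probability $1/2$ and otherwise fixes $\sigma$. Both fix every other named setting.*

*Proof.* Every even permutation of $\{0,1\}^w$ is a composition of NOT, controlled-NOT and Toffoli gates on those $w$ bits [15]. FLIP is a NOT gate and TOGGLE is a Toffoli gate. Performing TOGGLE$(X,Y,Z)$ FLIP$(Z)$ twice gives a controlled-NOT. So every even permutation is realized by a plan.

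Choose a permutation $\pi$ that sends $\sigma$ to $1110\cdots0$, sends $\tau$ to $0110\cdots0$, and sends the other named settings to settings where switches 2 and 3 are not both on. There is room because $\ell+3\le3\cdot2^{w-2}$. Exchanging the images of two unnamed settings, if necessary, makes $\pi$ even. Now perform $\pi$, then CLEAR$(1,2,3)$ or FADE$(1,2,3)$, then $\pi^{-1}$. ∎

We use five plans, whose steps are performed in the order listed.

| Plan | Steps |
|---|---|
| start | half(*idle*, $k_1$); move(*idle*, *rival*) |
| feed | half(*store*, *idle*); half($k_\ell$, *store*); half($k_i$, *idle*) for each $i<\ell$; half(*rival*, *idle*) |
| turn | move($k_\ell$, *idle*); for $i=\ell-1,\dots,1$, half($k_i,k_{i+1}$) and then move($k_i$, *idle*); half(*store*, $k_1$); move(*store*, $k_2$); half(*rival*, *idle*) |
| drain | half($k_i$, *idle*) for each $i$ |
| end | move($k_i$, *win*) for each $i$; move(*rival*, *lose*) |

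Put $u_j=\mathrm{feed}^j\,\mathrm{turn}$. Suppose *store* has probability zero, and let $m$ be the row vector of probabilities of $k_1,\dots,k_\ell$. After $\mathrm{feed}^j$ this vector is $2^{-j}m$, and *store* has probability $j2^{-j}m_\ell$. So $u_j$ acts by
$$m\mapsto2^{-j-1}\,mE_j.\tag{2}$$
It also empties *store* and multiplies the probability of *rival* by $2^{-j-1}$.

A *round* is a plan
$$v=\mathrm{start}\ u_j^N\ \mathrm{drain}^M\ \mathrm{end}.$$
It fixes *win* and *lose*. From *idle* it reaches *lose* with probability $\gamma=2^{-1-(j+1)N}$, reaches *win* with probability $\gamma X$, and otherwise returns to *idle*. Here $X$ is $2^{-M}$ times the sum of the first row of $E_j^N$. Hence
$$\lim_{K\to\infty}f_{w,0}(v^K)=\frac X{1+X},\qquad X=\Theta\!\left(2^{\kappa N-M}\right),\qquad\kappa=\log_2\rho_j,\tag{3}$$
where the implied constants do not depend on $N$ or $M$. The limit passes from nearly 1 to nearly 0 across the line $M=\kappa N$.

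### 5.2 Two Asymptotic Lemmas

An *exponential polynomial* in $N,M$ is a finite linear combination of terms $N^hM^k\theta^N\varphi^M$ with nonzero complex $\theta,\varphi$. The pairs $(\theta,\varphi)$ are its *bases*. The first lemma says that a threshold such as (3) requires two bases to exchange dominance.

**Lemma 3** *Let $A,B$ be exponential polynomials that, for $N,M\ge D$, are real, satisfy $|A|\le|B|$, and are not both identically zero. Let $\kappa,c,\eta>0$. Suppose that wherever $B\ne0$ in this range,*
$$A/B\ge\eta\ \text{ if }M-\kappa N\le-c,\qquad A/B\le-\eta\ \text{ if }M-\kappa N\ge c.$$
*Then there are bases $(\theta,\varphi)$ and $(\theta',\varphi')$ of $A$ or $B$ with*
$$|\theta||\varphi|^\kappa=|\theta'||\varphi'|^\kappa\quad\text{and}\quad|\varphi|\ne|\varphi'|.$$

*Proof.* Suppose not. Then for each base the number $R=|\theta||\varphi|^\kappa$ determines $r_R=|\varphi|$. Put $x=M-\kappa N$ and collect terms:
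$$A=\sum_{R,h,k}R^N r_R^{\,x}N^hx^k\,A_{R,h,k}(N,M).$$
Each $A_{R,h,k}$ is a linear combination of characters $\chi$ of $\mathbb Z^2$ of modulus one. Expand $B$ in the same way.

Let $(R,h,k)$ be lexicographically largest such that $A_{R,h,k}$ and $B_{R,h,k}$ are not both identically zero. Choose $z\in\mathbb Z^2$ at which their values $(a,b)$ are not $(0,0)$.

There are integer vectors $y_m=(N_m,M_m)$ with $N_m\to\infty$, with $M_m-\kappa N_m\to0$, and with $\chi(y_m)\to1$ for each of our finitely many characters. To find them, take a subsequence of the points $(N,\lfloor\kappa N\rfloor)$ along which $x$ and all the characters converge, and subtract members that are far apart. In the same way, there are integers $d_i\to\infty$ with $\chi(0,d_i)\to1$ for each $\chi$.

Evaluate $(A,B)$ at $z+y_m\pm(0,d_i)$ and divide by $R^Nr_R^{\,x}N^hx^k$. First let $m\to\infty$. Since $x$ stays bounded, this removes the terms with smaller $(R,h)$. Then let $i\to\infty$, which removes the terms with smaller $k$. For either sign the limit is $(a,b)$.

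It follows that $|a|\le|b|$, so $b\ne0$. The two signs now give $a/b\le-\eta$ and $a/b\ge\eta$, a contradiction. ∎

A threshold determines rates only up to a common real exponent, since comparing two positive numbers is the same as comparing their $s$th powers for any $s>0$. The second lemma will force that exponent to be rational.

**Lemma 4** *Let $U,W$ be complex $D\times D$ matrices and $J$ an infinite arithmetic progression of positive integers. There are an infinite set $J'\subseteq J$ and a finite set $\Lambda\subset\mathbb R\times\mathbb Q$ with the following property. For $j\in J'$, every nonzero eigenvalue $\theta$ of $U^jW$ satisfies*
$$\log|\theta|=aj+b\log j+O(1)$$
*for some $(a,b)\in\Lambda$. The implied constant is independent of $j$.*

*Proof.* For $j\ge D$, the coefficients $c_i$ of the characteristic polynomial are exponential polynomials in $j$. The phases of their bases generate a finitely generated abelian group. Pass to a subprogression $j=j_0+\Delta m$, where $\Delta$ is divisible by the order of its torsion subgroup. As functions of $m$, the coefficients then have phases in a torsion-free group.

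Each $c_i$ that is not identically zero on the subprogression has the form
$$R_i^m\,m^{h_i}\bigl(\tau_i(m)+o(1)\bigr).$$
Here $R_i>0$, $h_i$ is an integer, and $\tau_i$ is a nonzero linear combination of sequences $\omega^m$ with $\omega$ in that group.

These sequences are linearly independent, and the complex group ring of a torsion-free abelian group has no zero divisors. Hence $\prod_i\tau_i(m_0)\ne0$ for some $m_0$. Arbitrarily large $m$ bring all the $\omega^m$ that occur as close as we like to $\omega^{m_0}$. On an infinite set $J'$ we therefore have
$$\log|c_i|=a_ij+h_i\log j+O(1).$$

If $\theta\ne0$ is a root, the two largest of the numbers $|c_i\theta^i|$ differ by a factor of at most $D$. For their indices $i\neq i'$,
$$(i-i')\log|\theta|=\log|c_{i'}|-\log|c_i|+O(1),$$
which has the required form. ∎

### 5.3 Approximate Answers

**Theorem 2** *Let $w\ge5$ and $\varepsilon<1/2$. If a constructor satisfies $|g(u)-f_{w,0}(u)|\le\varepsilon$ for every plan $u$, then one of its networks has table size greater than $2^w$.*

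*Proof.* Suppose not. Since $2^w<2\ell$, Theorem 1 applies.

Fix $j$. For $N,M\ge D$, let $v$ be the corresponding round and put $V=\mu(v)$. For $0\le z<1$ define
$$\psi(z)=(1-z)\sum_{K\ge0}z^K\left(g(v^K)-\tfrac12\right).$$
Then $|\psi(z)|\le1$. Also $A(z)=\psi(z)B(z)$, where
$$B(z)=\det(I-zV),\qquad A(z)=(1-z)\,\alpha\operatorname{adj}(I-zV)\,\beta-\tfrac12B(z).$$
This identity holds near zero, and both sides are analytic in the unit disc.

Let $A_i,B_i$ be the coefficients of $(1-z)^i$ in $A$ and $B$. They are polynomials of degree at most $D$ in the entries of $V$, so they are exponential polynomials in $N,M$. In each base $(\theta,\varphi)$, the number $\theta$ is a product of at most $D$ nonzero eigenvalues of $\mu(u_j)$. Likewise $\varphi$ is a product of at most $D$ nonzero eigenvalues of $\mu(\mathrm{drain})$.

Take the least $i$ for which $A_i$ and $B_i$ are not both identically zero in $N,M$. It exists because $B(0)=1$. Dividing by $(1-z)^i$ and letting $z\uparrow1$ gives $|A_i|\le|B_i|$.

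Where $B_i\ne0$, we also obtain $A_i/B_i=\lim_{z\uparrow1}\psi(z)$. By (3), this limit is within $\varepsilon$ of $X/(1+X)-1/2$. Because $\varepsilon<1/2$, Lemma 3 applies with $\kappa=\log_2\rho_j$. It yields
$$\rho_j^{\,s}=|\theta/\theta'|,\qquad s=\log_2|\varphi'/\varphi|\ne0.\tag{4}$$
The exponent $s$ belongs to a finite set that does not depend on $j$.

Now let $j$ vary. Choose $p$ as in Lemma 1. Apply Lemma 4 to $\mu(u_j)=\mu(\mathrm{feed})^j\mu(\mathrm{turn})$ and the progression $j\equiv p\pmod{p^2}$. On an infinite subset of this progression, $s$ is constant and
$$\log|\theta/\theta'|=aj+b\log j+O(1)$$
for a fixed real $a$ and a fixed rational $b$. Comparison with (1) and (4) gives $a=0$ and $s=(\ell-1)b$. So $s$ is rational.

Fix one $j$ in this subset. The matrix $\mu(u_j)$ is real, so its eigenvalues are closed under conjugation. Hence
$$\rho_j^{2s}=\frac{\theta\,\overline\theta}{\theta'\,\overline{\theta'}}$$
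is a quotient of products of its eigenvalues. By Theorem 1, a positive power of this number is tame. As $s$ is rational and nonzero, a positive integer power of $\rho_j$ is tame. This contradicts Lemma 1. ∎

### 5.4 Noisy Persistence

Noise spoils the plans of Section 5.1. In the $p$-adic metric, however, waiting for the right number of steps almost cancels it.

**Theorem 3** *Let $w\ge5$ and let $\delta\in(0,1/2)$ be rational. If a constructor satisfies $g(u)=f_{w,\delta}(u)$ for every plan $u$, then one of its networks has table size greater than $2^w$.*

*Proof.* Let $P_\delta(u)$ be the $2^w\times2^w$ transition matrix of $u$, and put $G=P_\delta(\mathrm{WAIT})$. The matrix $G$ is rational and invertible, and $P_\delta(a)=P_0(a)G$ for every action $a$.

We first show that each eigenvalue of $P_\delta(u)$ is an eigenvalue of $\mu(u)$. The span of the matrices $P_\delta(x)$, over all plans $x$, is an algebra containing $G$ and hence $G^{-1}$. It therefore contains every $P_0(a)$, and so every even permutation matrix. The images of the initial distribution under these matrices span all row vectors. The images of the query indicator include the indicators of all sets of $2^{w-1}$ settings, which span all column vectors.

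Let $h$ be the characteristic polynomial of $\mu(u)$. For any plans $x,y$, the identity $h(\mu(u))=0$ gives a linear relation among the numbers $g(xu^iy)$. The same relation holds for $f_{w,\delta}$. By the two spanning properties, $h(P_\delta(u))=0$, which proves the claim.

Suppose now that all table sizes are at most $2^w$, and take $n$ from Theorem 1. Choose an odd prime $p$ as in Lemma 1 for which $G$ and $G^{-1}$ have $p$-integral entries. Let $e_k$ be the order of $G$ modulo $p^k$. Then
$$P_\delta\!\left(a\ \mathrm{WAIT}^{\,e_k-1}\right)\equiv P_0(a)\pmod{p^k}.$$
Inserting these waits after every action of $u_p$ gives a plan $x_k$ with $P_\delta(x_k)\equiv P_0(u_p)\pmod{p^k}$.

Row vectors supported on $k_1,\dots,k_\ell$ and *idle* form an invariant subspace of $P_0(u_p)$, and *idle* is fixed. By (2), $\lambda=2^{-p-1}\rho_p$ is therefore an eigenvalue of $P_0(u_p)$. The characteristic polynomials of the $P_\delta(x_k)$ converge $p$-adically to that of $P_0(u_p)$. So these matrices have eigenvalues $\lambda_k$ that converge to $\lambda$ in the valuation $\nu$, and $\lambda_k^n\to\lambda^n$.

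Krasner's lemma states that $F_\nu(\xi)\subseteq F_\nu(\xi')$ whenever $\xi'$ is closer to $\xi$ than every other conjugate of $\xi$ is. Thus $F_\nu(\lambda^n)\subseteq F_\nu(\lambda_k^n)$ for large $k$. By Lemma 1, the degree of $\lambda_k^n$ over $F_\nu$ is divisible by $\ell$, so $\lambda_k^n$ is not tame. But $\lambda_k$ is an eigenvalue of $\mu(x_k)$. This contradicts Theorem 1. ∎

## 6 Application

Proposition 1 transfers both theorems to knowledge bases. A KB with unbounded table sizes satisfies the conclusion trivially.

**Corollary 1** *Let $w\ge5$. Suppose an ordinary KB either approximates $f_{w,0}$ on all plans within a fixed $\varepsilon<1/2$, or computes $f_{w,\delta}$ exactly for some rational $\delta\in(0,1/2)$. Then for some plan its supporting network has table size greater than $2^w$. If its variables are Boolean, that network has treewidth at least $w$.*

By Example 1, Figure 1 has optimal treewidth among these Boolean KBs. Larger value sets can improve its table size by less than a factor of two. The error bound is also optimal, since the constant answer $1/2$ needs a single node. The bad plan necessarily depends on the competing KB, because a context base can recognize all plans up to any fixed length and select stored answers for them.

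Two further constructions mark the boundary of the result. The first shows that noise and approximation cannot be allowed together.

**Proposition 2** *For $\delta\in(0,1/2)$ and $\varepsilon>0$, some ordinary KB approximates $f_{w,\delta}$ within $\varepsilon$ using one-node networks.*

*Proof.* Every entry of every one-step transition matrix is at least $\delta^w$. Each step therefore contracts total variation distance by a fixed factor below one. So there is an $L$ such that discarding all but the last $L$ actions changes the answer by at most $\varepsilon$. Let the context base recognize the last $L$ actions, or the whole plan if it is shorter, and select the corresponding probability. ∎

The second shows that the restriction to one time argument in [12] is essential.

**Proposition 3** *Suppose context predicates may have two time arguments. Then for every $w$ and every rational $\delta\in[0,1/2)$, some KB computes $f_{w,\delta}$ exactly using Boolean networks of treewidth at most one.*

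*Proof.* Let $b\ge2$ be a common denominator of the transition probabilities. The probability of setting $\sigma$ at time $t$ is $n_\sigma(t)/b^t$ for an integer $0\le n_\sigma(t)\le b^t$. Each $n_\tau(t+1)$ is a linear combination of the $n_\sigma(t)$, with coefficients in $\{0,\dots,b\}$ determined by the action.

In base $b$, the carries in these sums are bounded independently of $t$. So finitely many clauses define the digits and carries at time $t$ and digit position $s$, for $0\le s,t\le T$. The clauses are acyclic in the lexicographic order on $(t,s)$. One further sum gives the digits $d_0,\dots,d_T$ of $b^Tf_{w,\delta}(u)$, least significant first. The program recognizes $T$ as the one time with no action.

If $d_T=1$, select the constant answer 1. Otherwise use a Boolean chain with $P(q_0)=0$ and
$$P(q_{s+1}\mid q_s)=\frac{d_s+1}b,\qquad P(q_{s+1}\mid\neg q_s)=\frac{d_s}b.$$
Then $P(q_{s+1})=(P(q_s)+d_s)/b$, and so $P(q_T)=\sum_{s<T}d_sb^{s-T}=f_{w,\delta}(u)$. ∎

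In this construction the context base performs all the arithmetic. Our lower bounds concern the networks produced by finite-state construction, and they do not bound the running time of arbitrary algorithms.

## 7 Related Work

Ngo, Haddawy and Helwig [12] introduce the language and the use of actions as context. They address soundness and completeness, and give no lower bound on the networks. Boutilier, Dean and Hanks [6] discuss the growth in dependencies caused by explicit action nodes.

Chandrasekaran, Srebro and Harsha [8] and Kwisthout, Bodlaender and van der Gaag [10] show that large treewidth obstructs efficient inference. Their results cover general algorithms, but they rest on complexity hypotheses and do not identify an exact width. Ours cover finite-state construction, are unconditional, and are exact for a fixed domain.

The closest result we know is that of Benalioua, Lhote and Reynier [4], who build on the linear hull of Bell and Smertnig [3]. They characterize the least number of linear registers with which a deterministic finite control computes a given weighted automaton. In our terms, they treat exact answers and chain-shaped networks whose matrices are selected from left to right. Register counts do not give lower bounds on treewidth, since a conjunction of $w$ independent fluents can need exponentially many registers at treewidth two. Theorem 2 allows networks of any shape, lookahead, and every additive error below $1/2$.

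The idea of separating models by the arithmetic of their eigenvalues appears in Barloy, Fijalkow, Lhote and Mazowiecki [2]. They show that one-letter copyless register automata over $\mathbb Q$ compute exactly the linear recurrences whose eigenvalues are roots of rationals. Puch and Smertnig [16] relate spectra to the ambiguity of invertible weighted automata. Step 1 of Theorem 1 is the usual loop decomposition from this literature. We add the link from treewidth to Galois degree, and the passage from approximate answers to exact eigenvalues.

Several other devices are borrowed. Fragments are weighted versions of the bi-interface graphs of Bojańczyk and Pilipczuk [5]. Repeating a race between rare events is due to Freivalds [9]. Prasad and Rapinchuk [13] use $p$-adic approximation to find group elements with large splitting fields. The digit chain in Proposition 3 and the forgetting argument in Proposition 2 go back to Rabin [14].
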